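\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Assumpt}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{Rmq}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\op}{\mathrm{o}_p}
\newcommand{\Op}{\mathrm{O}_p}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\Av}{\mathcal{A}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hn}{\widehat{\nu}}

\begin{document}

\title[Breakdown dimension of $k$-NN SIR]{The worst-case breakdown dimension of $k$-nearest neighbors sliced inverse regression with Gaussian predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many predictors the $k$-nearest neighbors kernel estimator of sliced inverse regression can handle. The predictor is standard Gaussian in $\R^d$ with $d/n\to\delta$, the response has a fixed density, the nonzero eigenvalues $\nu_1>\cdots>\nu_N$ of the target matrix are simple, $k\to\infty$ and $k/n\to0$. With uniform weights, the squared cosine between the leading estimated direction and its target tends to $\nu_1/(\nu_1+\delta)$ whenever $\delta<\nu_1/(\kappa-1)$, where $\kappa\approx1.749$ solves an explicit equation. The constant cannot be improved: in an infinitely smooth model, this direction becomes orthogonal to the effective dimension reduction (EDR) space for every larger $\delta$. Slicing has no such breakdown. The proof identifies $\sqrt\kappa$ as the best bound for the norm of a $k$-nearest neighbors averaging matrix on the line. Bounds are also given for monotone kernels and for the standardized estimator.

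\bigskip

\noindent R{\tiny \'ESUM\'E}. Nous \'etudions l'estimateur des $k$ plus proches voisins de la r\'egression inverse pour un pr\'edicteur gaussien standard, une r\'eponse de densit\'e fix\'ee et des valeurs propres non nulles simples, lorsque $d/n\to\delta$, $k\to\infty$ et $k/n\to0$. Avec des poids uniformes, la premi\`ere direction estim\'ee reste informative si $\delta<\nu_1/(\kappa-1)$, o\`u $\kappa\approx1{,}749$. Dans un mod\`ele ind\'efiniment d\'erivable, elle devient orthogonale \`a l'espace EDR au-del\`a de ce seuil.
\end{abstract}

\maketitle

\section{Introduction}
\noindent Sliced inverse regression (SIR), due to Li \cite{li91}, looks for the few linear combinations of a predictor $X\in\R^d$ on which a real response depends. The underlying model is
\begin{equation}\label{mod}
Y=F(\beta_1^\top X,\ldots,\beta_N^\top X,\varepsilon),
\end{equation}
with $F$ unknown and $\varepsilon$ independent of $X$. The span of the $\beta_\ell$'s, called the effective dimension reduction (EDR) space, is recovered from the leading eigenvectors of $\Lambda=\mathrm{Cov}(\Ex(X|Y))$. Li estimated $\Ex(X|Y)$ by slicing, and Zhu and Fang \cite{zhu96} by kernel smoothing. Bengono Mintogo, Nkou and Nkiet \cite{bnn25} proposed the $k$-nearest neighbors ($k$-NN) kernel smoother, and stated the asymptotic normality of the resulting eigenvectors for fixed $d$.

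The effect of the dimension has mostly been studied for slicing. Consistency was obtained for $d=\mathrm{o}(\sqrt n)$ in \cite{zhu06}, and minimax rates are given in \cite{lin21}. Under a stability condition on the inverse regression curve, Lin, Zhao and Liu \cite{lin18} proved consistency when $d/n\to0$. They also showed that, in Gaussian single index models, the expected angle to the true direction stays positive when $d/n\to\delta>0$. We know of no corresponding result for the $k$-NN method. Since both methods average $X$ over nearby responses, one might expect them to behave alike.

In this paper we show that they do not. We take a standard Gaussian predictor, a response with a density, simple nonzero eigenvalues $\nu_1>\cdots>\nu_N$ of $\Lambda$, and any $k\to\infty$ with $k/n\to0$. For slices of $k$ observations, the squared cosine between the first estimated direction and its target tends to $\nu_1/(\nu_1+\delta)$ for every $\delta$. For the $k$-NN method with uniform weights, the same limit holds, with a Gaussian expansion of the component outside the EDR space, as long as
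\[
\delta<\frac{\nu_1}{\kappa-1}\approx1.336\,\nu_1 .
\]
Here $\kappa\approx1.749$ is the unique solution in $]1,\infty[$ of
\begin{equation}\label{kappa}
\frac1\pi\int_\R\frac{\sin^2t}{\kappa t^2-\sin^2t}\,dt=1 .
\end{equation}
We then give a smooth increasing transformation which, applied to any response with a continuous positive density, makes the limit jump from $1-1/\kappa\approx0.43$ to $0$ at exactly this value of $\delta$. The transformation changes neither $\Lambda$ nor the information in the sample. Moreover, every monotone kernel with finite variance breaks down at some finite $\delta$ if the density of $Y$ has a jump at an endpoint of its support.

The cause is that slicing is an orthogonal projection, whereas the $k$-NN smoother can have norm larger than $1$, because some observations are neighbors of too many others. Such observations are known as hubs \cite{rado10}. The counting argument of Stone \cite{stone77} bounds the squared norm by $2$ on the line, and norm bounds of this kind are used in \cite{aver20,azad19}. We prove that the best constant is $\kappa$, by computing the $L^2$ norm of the uncentered maximal operator over intervals of one fixed length. For intervals of all lengths, this norm was found by Grafakos and Montgomery-Smith \cite{gms97}.

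The transition differs from that of principal component analysis \cite{bbp05,paul07}, where the cosine vanishes continuously; see \cite{kmp26,luli20} for other spectral estimators in Gaussian index models. Its mechanism is closer to the failure of spectral clustering caused by vertices of high degree \cite{krz13}.

Section \ref{knn} defines the estimators and Section \ref{asymp} states the results. Section \ref{num} evaluates them on an example, and Section \ref{proofs} contains the proofs.

\section{Estimation based on the $k$-NN smoother}\label{knn}

\subsection{The target}
Let $X$ be centered and put $R(Y)=\Ex(X|Y)$, so that $\Lambda=\Ex(R(Y)R(Y)^\top)$. We write $P$ for the orthogonal projector onto the EDR space. The symbol $\Vert\cdot\Vert$ denotes the Euclidean, $L^2$ or operator norm, and $\Vert\cdot\Vert_F$ the Frobenius norm. For vectors and matrices, $\op$ and $\Op$ refer to $\Vert\cdot\Vert$.

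\subsection{The estimator and its smoothing matrix}
Let $(X^{(i)},Y_i)_{1\leqslant i\leqslant n}$ be an i.i.d. sample, and let $\bX$ be the $n\times d$ matrix with rows $X^{(i)\top}$. Let $H_n(y)$ be the distance from $y$ to its $k$th nearest neighbor among $Y_1,\ldots,Y_n$, and put $H_i=H_n(Y_i)$. Given a kernel $K$ and a truncation level $b_n$, the estimator of \cite{bnn25} can be written
\begin{equation}\label{W}
\widehat\Lambda_n=\frac1n\bX^\top W^\top W\bX,\qquad
W_{ij}=\frac{K\big((Y_j-Y_i)/H_i\big)}{\max\big\{\sum_{l}K\big((Y_l-Y_i)/H_i\big),\ nH_ib_n\big\}} .
\end{equation}
For the \emph{uniform kernel} $K=\frac12\mathbf{1}_{[-1,1]}$ and $b_n=0$, each row of $W$ is the average over the $k$ nearest neighbors. The eigenvalues of $WW^\top$ are denoted by $\rho_1\geqslant\rho_2\geqslant\cdots$.

Let $\hb_\ell$ be a unit eigenvector of $\widehat\Lambda_n$ for its $\ell$th largest eigenvalue $\hn_\ell$. When $d<n$, the \emph{standardized} estimator $\widetilde\beta_\ell$ is defined likewise from $(\bX^\top\bX/n)^{-1}\widehat\Lambda_n$. For $\ell\leqslant N$, signs are chosen so that the inner products with $\beta_\ell$ are nonnegative.

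\section{Asymptotic properties}\label{asymp}

\subsection{Assumptions}

\begin{Assumpt}\label{a1}
$X\sim\mathcal N(0,I_d)$ with $d=d_n>N$ and $d/n\to\delta\in[0,\infty[$. The $\beta_\ell$'s are orthonormal. The integer $N$, the measurable function $F$ and the law of $\varepsilon$ do not depend on $n$.
\end{Assumpt}
\begin{Assumpt}\label{a2}
$Y$ has a density $f$, and $\Lambda=\sum_{\ell=1}^N\nu_\ell\beta_\ell\beta_\ell^\top$ with $\nu_1>\cdots>\nu_N>0$.
\end{Assumpt}
\begin{Assumpt}\label{a3}
$K$ is a bounded even probability density, nonincreasing on $[0,\infty[$, with $\int t^2K(t)\,dt<\infty$.
\end{Assumpt}
\begin{Assumpt}\label{a4}
The deterministic sequences $k=k_n$ and $b_n\geqslant0$ satisfy $k\to\infty$, $k/n\to0$ and $b_n\to0$.
\end{Assumpt}

\begin{Rmq}
Under Assumption \ref{a1}, $R(Y)$ lies in the EDR space, so the diagonal form in Assumption \ref{a2} is only a choice of basis. No smoothness of $F$, $f$ or $R$ is required. Assumptions \ref{a3} and \ref{a4} cover the five kernels and the tuning used in the simulations of \cite{bnn25}.

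Two hypotheses of \cite{bnn25} could not be kept. Its Assumption 3.3 asks for a density bounded below on all of $\R$, which does not exist. Its Assumption 3.8 asks for a monotone kernel with zero second moment, whereas an integrable monotone kernel is nonnegative. We keep monotonicity, and we use no theorem of \cite{bnn25}.
\end{Rmq}

\subsection{Results}
The first result is deterministic.

\begin{Theo}\label{t1}
For every $v\in L^2(\R)$,
\begin{equation}\label{maxineq}
\int_\R\ \max_{x-1\leqslant s\leqslant x}\Big(\int_s^{s+1}v\Big)^2dx\leqslant\kappa\int_\R v^2 .
\end{equation}
If, for each $i$, the $i$th row of an $n\times n$ matrix $W$ is the average over $k$ consecutive indices including $i$, then $\Vert W\Vert^2\leqslant\kappa$. In both statements $\kappa$ is the smallest possible absolute constant, and it remains so if $W$ is required to be the $k$-NN averaging matrix of $n$ real numbers.
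\end{Theo}

\noindent Put $\nu_\ell=0$ for $\ell>N$. We say that $\hb_\ell$ \emph{breaks down} if $P\hb_\ell=\op(1)$. For $\ell\leqslant N$, the opposite behavior is the expansion
\begin{equation}\label{exp}
\begin{gathered}
P\hb_\ell=\sqrt{\frac{\nu_\ell}{\nu_\ell+\delta}}\;\beta_\ell+\op(1),\\
\sqrt{n\nu_\ell+d}\;(I_d-P)\hb_\ell=G_\ell+\op(\sqrt d),\qquad G_\ell\sim\mathcal N(0,I_d-P).
\end{gathered}
\end{equation}
For fixed $d$ and $N=1$, it implies that $\sqrt n(\hb_1-\beta_1)$ converges in distribution to $\mathcal N(0,(I_d-P)/\nu_1)$.

Our example uses the infinitely differentiable increasing bijection of $\R$ given by
\[
\psi(t)=\int_0^t\exp\big(-1/\sin^2s\big)\,ds ,
\]
and the responses of the form
\begin{equation}\label{ex}
Y=\psi(T),\quad\text{where $T$ has a continuous positive density on $\R$.}
\end{equation}
Such a $Y$ has a density, and it defines the same matrix $\Lambda$ as $T$.

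\begin{Theo}\label{t2}
Let Assumptions \ref{a1}, \ref{a2} and \ref{a4} hold, let $K$ be the uniform kernel, and fix $\ell\geqslant1$.
\begin{enumerate}
\item[(i)] If $\delta(\kappa-1)<\nu_\ell$, then \eqref{exp} holds.
\item[(ii)] If \eqref{ex} holds, $\delta(\kappa-1)>\nu_\ell$ and $\delta(\kappa-1)\notin\{\nu_1,\ldots,\nu_N\}$, then $\hb_\ell$ breaks down.
\end{enumerate}
\end{Theo}

\noindent In particular, under \eqref{ex} and for $\delta>\nu_1/(\kappa-1)$, the span of any fixed number of leading eigenvectors is asymptotically orthogonal to the EDR space. For other kernels we have the following bounds.

\begin{Theo}\label{t3}
Let Assumptions \ref{a1} to \ref{a4} hold, and fix $\ell\geqslant1$.
\begin{enumerate}
\item[(i)] If $\delta(2+2\sqrt2)<\nu_\ell$, then \eqref{exp} holds.
\item[(ii)] There is $c_K<\infty$, depending only on $K$, with the following property. If $f$ vanishes on one side of a point $y_0$ and has a finite positive limit at $y_0$ from the other side, then $\hb_1$ breaks down for $\delta>c_K\nu_1$.
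\item[(iii)] If $K$ is continuous and positive at $1$, \eqref{ex} holds and $\delta>\nu_1/3$, then $\hb_\ell$ breaks down.
\end{enumerate}
\end{Theo}

\noindent Part (ii) applies to every density that is continuous and bounded below on a compact interval and vanishes elsewhere. Part (iii) applies to the Gaussian kernel. After standardization, all these thresholds fall in the range $d<n$.

\begin{Theo}\label{t4}
Let $0<\delta<1$ and $\delta'=\delta/(1-\delta)$. Theorems \ref{t2} and \ref{t3} hold for $\widetilde\beta_\ell$, under the same assumptions, if $\delta$ is replaced by $\delta'$ in their threshold conditions and \eqref{exp} is replaced by
\[
P\widetilde\beta_\ell=\sqrt{\frac{\nu_\ell}{\nu_\ell+(1-\nu_\ell)\delta'}}\;\beta_\ell+\op(1).
\]
\end{Theo}

\begin{Rmq}\label{slice}
Let $W$ average over disjoint slices, each made of $k$ to $2k$ consecutive responses. Under Assumptions \ref{a1}, \ref{a2} and \ref{a4}, the expansion \eqref{exp} then holds for all $\ell\leqslant N$ and all $\delta$, and that of Theorem \ref{t4} for all $\delta\in\,]0,1[$. This is proved in Section \ref{last}.
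\end{Rmq}

\begin{Rmq}
We do not treat the critical values of $\delta$ or non-Gaussian predictors. The worst-case threshold is exact only for the uniform kernel. For the Gaussian kernel and $\ell=1$ it lies between $\nu_1/(2+2\sqrt2)$ and $\nu_1/3$. The constant $c_K$ is not optimized and may be large.
\end{Rmq}

\section{Numerical illustration}\label{num}
\noindent Take $T=X_1+X_2+X_3+X_4+\varepsilon$ with $\varepsilon\sim\mathcal N(0,1)$, which is Model 1 of \cite{bnn25}, and let $Y=\psi(T)$. Then $N=1$ and $\nu_1=4/5$. With the uniform kernel, $\hb_1$ breaks down at $d\approx1.07\,n$ and $\widetilde\beta_1$ at $d\approx0.52\,n$. With the Gaussian kernel, $\widetilde\beta_1$ has broken down by $d=0.22\,n$. The entries of Table \ref{tab} are computed from the theorems, not simulated.

\begin{table}[htbp]
\centering
\caption{Limit of the squared cosine with $\beta_1$.}\label{tab}
\begin{tabular}{lccccccccc}
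\hline\hline
&\multicolumn{4}{c}{Not standardized}&&\multicolumn{4}{c}{Standardized}\\
\cline{2-5}\cline{7-10}
$\delta$&0.1&0.3&1&1.1&&0.1&0.3&0.5&0.6\\
\hline
Slicing&0.89&0.73&0.44&0.42&&0.97&0.90&0.80&0.73\\
$k$-NN, uniform&0.89&0.73&0.44&0&&0.97&0.90&0.80&0\\
$k$-NN, Gaussian&0.89&0&0&0&&0.97&0&0&0\\
\hline\hline
\end{tabular}
\end{table}

\section{Proofs}\label{proofs}
\noindent Lemmas \ref{l1} to \ref{l3} bound $W$ from above. Lemmas \ref{l4} to \ref{l6} describe its local behavior, and Lemmas \ref{l7} and \ref{l8} pass from $W$ to the estimator. Limits of random quantities are in probability.

\subsection{Preliminary lemmas}
The left side of \eqref{kappa}, with $\lambda>1$ in place of $\kappa$, equals $\sum_{j\geqslant1}\lambda^{-j}m_j$, where $m_j=\pi^{-1}\int(\sin t/t)^{2j}dt$. It decreases continuously from $\infty$ to $0$, so $\kappa$ is well defined. Since $m_1=1$ and $m_2=2/3$, Jensen's inequality gives $m_j\geqslant(2/3)^{j-1}$. Hence
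\begin{equation}\label{53}
\kappa\geqslant5/3>13/8 .
\end{equation}
Put $\Av v(s)=\int_s^{s+1}v$. Let $a_*(x)$ be equal to $x$ for $x\leqslant-\frac12$, to $-\frac12$ for $|x|\leqslant\frac12$, and to $x-1$ for $x\geqslant\frac12$. Then
\begin{equation}\label{astar}
\int_\R\Av v(a_*(x))^2dx=\Vert\Av v\Vert^2+\Av v(-\tfrac12)^2 .
\end{equation}

\begin{Lem}\label{l1}
For $s_0\in\R$ and $v\in L^2(\R)$, we have $\Vert\Av v\Vert^2+\Av v(s_0)^2\leqslant\kappa\Vert v\Vert^2$, with equality for some $v\neq0$.
\end{Lem}
\begin{proof}
By translation, take $s_0=-\frac12$. Let $\widehat v$ be the Fourier transform of $v$ and $m(\omega)=\sin(\omega/2)/(\omega/2)$. By the Plancherel identity and the Cauchy--Schwarz inequality,
\[
\Av v(-\tfrac12)^2=\Big|\frac1{2\pi}\int m\widehat v\Big|^2\leqslant\frac1{2\pi}\int\frac{m^2}{\kappa-m^2}\ \times\ \frac1{2\pi}\int(\kappa-m^2)|\widehat v|^2 .
\]
The first factor is $1$ by \eqref{kappa}, and the second is $\kappa\Vert v\Vert^2-\Vert\Av v\Vert^2$. Equality holds for $\widehat v=m/(\kappa-m^2)$.
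\end{proof}

\begin{Lem}\label{l2}
Inequality \eqref{maxineq} holds.
\end{Lem}
\begin{proof}
For $L\geqslant1$ and $x\in[0,L]$, put $I=[0,L-1]$, $J(x)=[x-1,x]\cap I$ and $U(x)=\max_{J(x)}|\Av v|$. Let $\lambda(L)$ be the supremum of $\int_0^LU^2$ over unit vectors $v\in L^2[0,L]$. By translation and monotone convergence, it suffices to prove $\lambda(L)\leqslant\kappa$ for all $L$. Suppose not, and choose $L$ with $\lambda=\lambda(L)>\kappa$ and $\lfloor L\rfloor$ minimal. Then $L>1$, because $\lambda(1)=1$. We will show that $\Av v$ is unimodal for an extremal $v$.

\smallskip\noindent\emph{Step 1: the extremal function.}
The operator $\Av:L^2[0,L]\to C(I)$ is compact, so the supremum is attained at some $v\geqslant0$. Extend $v$ by zero and put $u=\Av v$. This function is continuous, nondecreasing on $]-\infty,0]$ and nonincreasing on $[L-1,\infty[$. Thus $U(x)=\max_{[x-1,x]}u$.

Call $s\in J(x)$ a \emph{maximizer for $x$} if $u(s)=U(x)$. The smallest and largest maximizers, $a_-(x)$ and $a_+(x)$, are nondecreasing in $x$. Indeed, if $x<x'$ and a maximizer for $x'$ is smaller than a maximizer for $x$, then both lie in $J(x)\cap J(x')$, so both are maximizers for $x$ and for $x'$.

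For any measurable choice $a(x)$ of maximizers, the linear map $w\mapsto(\Av w)\circ a$ has squared norm $\lambda$, attained at $v$. Hence $\lambda v=\int_0^L\mathbf 1_{[a(x),a(x)+1]}\,U(x)\,dx$. With $\tau(t)=(1-|t|)_+$, this gives
\begin{equation}\label{eig}
\lambda u(s)=\int_0^L\tau(s-a(x))\,U(x)\,dx .
\end{equation}
If $v$ vanished on a subinterval of $[0,L]$, then near an end of a maximal such interval there would be an open interval $D$ on which $v=0$ and $U>0$. This is impossible, since $\lambda\int_Dv\geqslant\int_D|D\cap[a(x),a(x)+1]|\,U(x)\,dx>0$. Therefore $u>0$ on $I$.

\smallskip\noindent\emph{Step 2: three impossible configurations.}
In this step $p<q<r$ are points of $I$ at which $u$ takes the same value $c>0$. We use the inequality
\begin{equation}\label{tau}
\tau(t+g)\leqslant(1-g)\tau(t)\qquad(t\geqslant0,\ 0\leqslant g\leqslant1).
\end{equation}

(a) \emph{We cannot have $q=p+1$ and $u\leqslant c$ on $[p,q]$.} Otherwise $a_-(x)\leqslant q-1$ for $x<q$, and $a_+(x)\geqslant q$ for $x>q$. Hence
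\[
\lambda\leqslant\lambda(q)\int_0^qv^2+\lambda(L-q)\int_q^Lv^2 .
\]
Both $q$ and $L-q$ lie in $[1,L-1]$, so the right side is at most $\kappa$.

(b) \emph{We cannot have $g=q-p<1$ and $u\leqslant c$ on $[p,q+1]$.} Otherwise $p$ and $q$ are maximizers for $p+1$. Choose $a=a_-\leqslant p$ on $[0,p+1[$ and $a=a_+\geqslant q$ on $[p+1,L]$. Use \eqref{eig} to compute $\lambda u(q)-(1-g)\lambda u(p)$. By \eqref{tau}, the points $x<p+1$ make a nonpositive contribution, so
\[
\lambda gc\leqslant\int_{p+1}^L\chi(a(x)-q)\,u(a(x))\,dx,\qquad\chi(t)=\tau(t)-(1-g)\tau(t+g).
\]
On $[0,\infty[$, the function $\chi$ is nonnegative and nonincreasing, and it vanishes beyond $1$. Thus $u(a(x))\leqslant c$ wherever the integrand is nonzero. Since $a(x)-q\geqslant(x-1-q)_+$, we get
\[
\lambda g\leqslant g\chi(0)+\int_0^1\chi=g^2(2-g)+\frac{1-(1-g)^3}2=g\,\frac{3+g-g^2}2\leqslant\frac{13}8\,g .
\]
This contradicts \eqref{53}. By reflection, (b) also holds with $[p-1,q]$ in place of $[p,q+1]$.

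(c) \emph{We cannot have $q-p<1$, $r-q<1$, $r-p>1$ and $u\leqslant c$ on $[p,r]$.} Otherwise choose $a=a_-\leqslant p$ on $[0,p+1[$, $a=q$ on $[p+1,r]$, and $a=a_+\geqslant r$ on $]r,L]$. By \eqref{eig} and \eqref{tau},
\[
\lambda u(q)\leqslant(1-q+p)\lambda u(p)+(r-p-1)c+(1-r+q)\lambda u(r).
\]
This reads $\lambda(r-p-1)\leqslant r-p-1$, which is false.

\smallskip\noindent\emph{Step 3: maximizers are unique.}
Suppose that $p<q$ are maximizers for $x$, with value $c$. By (a), $q-p<1$. Let $[l,r]$ be the largest interval containing $[x-1,x]$ on which $u\leqslant c$. By (b), $l>p-1$ and $r<q+1$. Hence $u(l)=u(r)=c$, and $l,r\in I$ by the monotonicity of $u$ outside $I$. The points $l\leqslant p<q\leqslant r$ have consecutive gaps smaller than $1$, and $r-l\geqslant1$. Let $z$ be the last of them that is smaller than $l+1$, and let $z'$ be the next one. If $z'=l+1$, the pair $(l,z')$ contradicts (a). Otherwise $(l,z,z')$ contradicts (c).

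\smallskip\noindent\emph{Step 4: conclusion.}
Being unique, the maximizer $a(x)$ is continuous in $x$. It goes from $a(0)=0$ to $a(L)=L-1$. Every interior point of $I$ is therefore the strict maximum of $u$ on a nondegenerate interval $J(x)$, and cannot be a local minimum. Consequently, $u$ is monotone on each side of a point $s_0\in I$ where it is maximal. So $a(x)$ equals $x$ on $[0,s_0]$, $s_0$ on $[s_0,s_0+1]$, and $x-1$ afterwards. By Lemma \ref{l1}, $\lambda=\int_Iu^2+u(s_0)^2\leqslant\kappa$, a contradiction.
\end{proof}

\noindent By \cite{gms97}, for $1<p<\infty$, the uncentered Hardy--Littlewood maximal operator on $L^p(\R)$ has norm $C_p$, the positive root of $(p-1)x^p-px^{p-1}-1$. In particular $C_2=1+\sqrt2$.

\begin{Lem}\label{l3}
The matrices of Theorem \ref{t1} have squared norm at most $\kappa$. Under Assumptions \ref{a2} and \ref{a3}, almost surely, the matrix $W$ of \eqref{W} has norm at most $C_p$ on $\ell^p$, and $\rho_1\leqslant\kappa$ for the uniform kernel.
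\end{Lem}
\begin{proof}
Identify $v\in\R^n$ with the step function equal to $v_i$ on the cell $](i-1)/k,i/k]$. An average over $k$ consecutive indices including $i$ is an integral over a unit interval containing the $i$th cell. So Lemma \ref{l2} gives the first claim.

Now order the $Y_i$'s. Truncation only multiplies each row of $W$ by a factor in $]0,1]$, which gives the last claim. For a general $K$, the nonempty level sets $\{K>s\}$ are intervals containing $0$. Each untruncated row is therefore a convex combination of averages over consecutive indices including $i$. Hence $|(Wv)_i|$ is at most the uncentered maximal function of $v$ on the $i$th cell.
\end{proof}

\begin{Lem}\label{l4}
Let Assumptions \ref{a2} to \ref{a4} hold. Let $y_0\in\R$, $f_0>0$, and $D=\R$ or $D=[0,\infty[$. Suppose that
\[
\int_{-t}^t|f(y_0+s)-f_0\mathbf 1_D(s)|\,ds=\mathrm{o}(t)\qquad(t\to0).
\]
Put $h=k/(2nf_0)$, $x_j=(Y_j-y_0)/h$ and $\eta_n(x)=H_n(y_0+hx)/h$, and let $\mu_n$ put mass $2/k$ at each $x_j$. Let $\eta(x)=1$ if $D=\R$, and $\eta(x)=\max(1,2-x)$ otherwise. Then $\mu_n(J)\to|J\cap D|$ uniformly over the subintervals $J$ of any bounded interval. Moreover, for $\varphi$ of bounded variation, uniformly on bounded subsets of $D$,
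\[
\eta_n(x)\to\eta(x),\qquad\int K\Big(\frac{t-x}{\eta_n(x)}\Big)\varphi(t)\,\mu_n(dt)\to\int_DK\Big(\frac{t-x}{\eta(x)}\Big)\varphi(t)\,dt .
\]
\end{Lem}
\begin{proof}
For a bounded $J$, the mean of $\mu_n(J)$ tends to $|J\cap D|$ and its variance is $\mathrm{O}(1/k)$. Monotonicity gives uniformity. Next, $\eta_n(x)$ is the least $r$ with $\mu_n[x-r,x+r]\geqslant2$. The function $r\mapsto|[x-r,x+r]\cap D|$ has slope at least $1$ and equals $2$ at $\eta(x)$, so $\eta_n\to\eta$.

The integrands have uniformly bounded variation. On $[-S,S]$ we may therefore replace $\mu_n$ by Lebesgue measure on $D$, and then $\eta_n$ by $\eta$, since dilation is continuous in $L^1$. For $|t|>S\geqslant2|x|$ and $\eta_n(x)\leqslant3$, the kernel is at most $K(t/6)$. Finally, $\Ex\mu_n[-t,t]\leqslant Ct$ for all $t>0$, so that
\[
\Ex\int_{|t|>S}K(t/6)\,\mu_n(dt)\leqslant CSK(S/6)+C\int_S^\infty K(t/6)\,dt .
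\]
This bound does not depend on $n$ and tends to $0$ as $S\to\infty$.
\end{proof}

\noindent For $x_i$ in a bounded subset of $D$, the sum in the denominator of \eqref{W} is thus of order $k$, while $nH_ib_n=\op(k)$. With probability tending to $1$, the truncation is inactive on these rows.

\begin{Lem}\label{l5}
Under Assumptions \ref{a2} to \ref{a4}, $\Vert W\Vert_F^2=\op(n)$. If $\Ex\phi(Y)^2<\infty$ and $v=(\phi(Y_i))_{i\leqslant n}$, then $Wv=v+\op(\sqrt n)$ and $W^\top v=v+\op(\sqrt n)$.
\end{Lem}
\begin{proof}
Almost surely, $Y_1$ is a Lebesgue point $y_0$ of $f$ with $f(y_0)>0$. Condition on $Y_1=y_0$. Lemma \ref{l4} still applies with $D=\R$, since one observation has mass $2/k$. For any $M$, the denominators of the rows with $|x_i|\leqslant M$ are uniformly equivalent to $k/2$. It follows that
\[
\max_jW_{1j}\to0,\qquad\sum_jW_{1j}\to1,\qquad\sum_{j:|x_j|>M}W_{1j}\to\int_{|t|>M}K .
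\]
For any $\epsilon>0$, the first column sum also satisfies
\[
c_1=\sum_iW_{i1}\geqslant\int_{-M}^MK((1+\epsilon)t)\,dt-\op(1).
\]
We remove the conditioning by dominated convergence. First, $\Ex\Vert W\Vert_F^2/n\leqslant\Ex\max_jW_{1j}\to0$. Next, $\Ex(1-c_1)_+\to0$, and $\Ex c_1\leqslant1$ by exchangeability, so $\Ex|c_1-1|\to0$. Finally, $\Ex\sum_jW_{1j}|v_j-v_1|\to0$ when $\phi$ is bounded and Lipschitz.

For such a $\phi$, both $w=Wv-v$ and $w=W^\top v-v$ therefore satisfy $\sum_i|w_i|=\op(n)$. Lemma \ref{l3} with $p=3$ and $p=3/2$ gives $\sum_i|w_i|^3=\mathrm{O}(n)$. The Cauchy--Schwarz inequality then yields $\Vert w\Vert^2=\op(n)$. The general case follows by density, since $\Vert W\Vert\leqslant C_2$.
\end{proof}

\begin{Lem}\label{l6}
Let Assumptions \ref{a2} to \ref{a4} hold, and fix $j\geqslant1$.
\begin{enumerate}
\item[(i)] Under \eqref{ex}, $\rho_j\to\kappa$ for the uniform kernel.
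\item[(ii)] Under \eqref{ex}, $\rho_j\geqslant4-\op(1)$ if $K$ is continuous and positive at $1$.
\item[(iii)] If $f$ is as in Theorem \ref{t3}(ii), then $\rho_1\geqslant1+\gamma_K-\op(1)$, where $\gamma_K>0$ depends only on $K$.
\end{enumerate}
\end{Lem}
\begin{proof}
(i) For $0<\theta<\theta'<1$ and $0<t<\pi/2$, we have $\psi(\theta t)\leqslant t\psi'(\theta t)$ and $\psi(t)\geqslant(1-\theta')t\psi'(\theta't)$. Hence, for some $c>0$ depending on $\theta$,
\begin{equation}\label{flat}
\psi(\theta t)/\psi(t)=\mathrm{O}(e^{-c/t^2})\qquad(t\to0).
\end{equation}
Fix an integer $m$, and let $f_T$ be the density of $T$. Put $h=k/(nf_T(m\pi))$ and $x_i=(T_i-m\pi)/h$. As in Lemma \ref{l4}, $k^{-1}\#\{i:x_i\in J\}\to|J|$ uniformly over the subintervals of a bounded interval. Since $\psi'$ is even and $\pi$-periodic, $\psi$ is odd and $Y_i=\psi(m\pi)+\psi(hx_i)$.

In the coordinate $x$, the interval $[Y_i-H_i,Y_i+H_i]$ becomes an interval $[\alpha_i,\alpha_i']$ containing $x_i$, with
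\[
\psi(h\alpha_i)+\psi(h\alpha_i')=2\psi(hx_i).
\]
It contains $k$ observations, so $\alpha_i'-\alpha_i\to1$ uniformly for $|x_i|\leqslant M$. As $\psi$ is Lipschitz, $nH_ib_n=\op(k)$ on these rows.

Consider any sequence of such triples $(\alpha_i,x_i,\alpha_i')$ converging to $(\alpha,x,\alpha+1)$ as $h\to0$. If $\alpha>-\frac12$, then $|\alpha|<\alpha+1$, and \eqref{flat} gives $\psi(hx_i)/\psi(h\alpha_i')\to\frac12$. By \eqref{flat} again, this forces $x=\alpha+1$. Symmetrically, $\alpha<-\frac12$ forces $x=\alpha$. If $\alpha=-\frac12$, then $|x|\leqslant\frac12$. In all cases $\alpha=a_*(x)$. By compactness,
\begin{equation}\label{win}
\max_{i:|x_i|\leqslant M}|\alpha_i-a_*(x_i)|\to0 .
\end{equation}

Let $\varphi\neq0$ be a compactly supported function of bounded variation, and put $v_i=\varphi(x_i)$. Then $\Vert v\Vert^2/k\to\Vert\varphi\Vert^2$, and by \eqref{win},
\[
\frac1k\sum_{i:|x_i|\leqslant M}(Wv)_i^2\to\int_{-M}^M\Av\varphi(a_*(x))^2dx .
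\]
By \eqref{astar}, Lemma \ref{l1} and density, we can choose $\varphi$ and $M$ so that the ratio of these limits exceeds $\kappa-\epsilon$.

Repeat the construction at $j$ distinct integers $m$. The resulting vectors have disjoint supports, and the sets of rows used are disjoint and of size $\Op(k)$. On the rows attached to one integer, the images under $W$ of the other vectors tend uniformly to $0$. The Courant--Fischer theorem gives $\rho_j\geqslant\kappa-\epsilon-\op(1)$. Lemma \ref{l3} completes the proof of (i).

\smallskip
(ii) Let $1\leqslant|x_i|\leqslant M$. By \eqref{flat} and \eqref{win}, $H_i/|\psi(hx_i)|\to1$ uniformly. Split the observations into three groups.
\begin{itemize}
\item If $|x_l|\leqslant|x_i|-\epsilon$, then $|Y_l-Y_i|/H_i\to1$, and the kernel weight tends to $K(1)$.
\item If $|x_l|\geqslant|x_i|+\epsilon$, then $|Y_l-Y_i|/H_i\geqslant1/h$ for large $n$. The total weight of this group is at most $nK(1/h)=\mathrm{o}(nh)=\mathrm{o}(k)$.
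\item The remaining observations have total weight at most $(4\epsilon+\op(1))kK(0)$.
\end{itemize}
Letting $\epsilon\to0$, we obtain, uniformly on these rows,
\[
(Wv)_i=\frac1{2|x_i|}\int_{-|x_i|}^{|x_i|}\varphi+\op(1).
\]
This is Hardy's operator. For $\varphi(x)=|x|^{-1/2}\mathbf 1_{\{1\leqslant|x|\leqslant M\}}$, the ratio considered in (i) becomes $(\log M)^{-1}\int_1^M4(\sqrt x-1)^2x^{-2}dx$, which tends to $4$ as $M\to\infty$. We conclude with $j$ integers as before.

\smallskip
(iii) By reflection, assume that $y_0$ is a left endpoint, and apply Lemma \ref{l4} with $D=[0,\infty[$. Put $\Phi(z)=\int_{-\infty}^zK$ and
\[
\mathcal T\varphi(x)=\int_0^\infty w(x,t)\varphi(t)\,dt,\qquad w(x,t)=\frac{K((t-x)/\eta(x))}{\eta(x)\Phi(x/\eta(x))}.
\]
For $\varphi$ compactly supported and of bounded variation, and $v_i=\varphi(x_i)$, we have $(Wv)_i-\mathcal T\varphi(x_i)\to0$ uniformly for $x_i\leqslant M$, and $\mathcal T\varphi$ is continuous. It thus suffices to find $\varphi$ and $M$, depending only on $K$, with $\int_0^M(\mathcal T\varphi)^2>\int_0^\infty\varphi^2$.

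The variable $z=x/\eta(x)$ satisfies $dz/dx\geqslant1/\eta(x)$. Therefore
\[
\int_0^\infty w(x,0)\,dx\leqslant\int_0^\infty\frac{K(z)}{\Phi(z)}\,dz=\log2 .
\]
Since $K$ is continuous outside a countable set, dominated convergence gives $\theta\in\,]0,1]$ such that $\int_0^\infty w(x,t)\,dx\leqslant0.8$ for $0\leqslant t\leqslant\theta$.

We now use a slowly varying test function, as for weakly coupled Schr\"odinger operators on the line (see \cite{simon76}). Let $\zeta:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $\zeta_L=\zeta(\cdot/L)$ for $L\geqslant2$. Then $|\mathcal T\zeta_L-\zeta_L|\leqslant C/L^2$ on $[0,\infty[$. Indeed, for $x\leqslant L/2$ the difference is at most $2\int_{L/4}^\infty K$. For $x>L/2$ we have $\eta(x)=1$, so $\mathcal T\zeta_L(x)$ is within $C\int_{L/2}^\infty K$ of $K*\zeta_L(x)$. By symmetry and Taylor's formula, the latter is within $C/L^2$ of $\zeta_L(x)$. Both tails of $K$ are $\mathrm{O}(L^{-2})$ by Chebyshev's inequality.

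Take $\varphi=\zeta_L-0.2\,\mathbf 1_{[0,\theta]}$. Since $0\leqslant\mathcal T\zeta_L\leqslant1$,
\[
\int_0^{2L}(\mathcal T\varphi)^2\geqslant\int_0^\infty\zeta_L^2-\frac{4C}L-0.32\,\theta,\qquad\int_0^\infty\varphi^2=\int_0^\infty\zeta_L^2-0.36\,\theta .
\]
A large $L$ gives the required inequality.
\end{proof}

\noindent From now on, $\beta_1,\ldots,\beta_N$ are the first $N$ coordinate vectors. Then $\bX=[\bZ,\bE]$, where $\bZ$ has columns $\bZ_1,\ldots,\bZ_N$. The $n\times(d-N)$ matrix $\bE$ is standard Gaussian and independent of $(\bZ,Y_1,\ldots,Y_n)$. We recall from \cite{versh} that $\Vert\bE\Vert=\Op(\sqrt n)$, and that $\Vert(\bE^\top\bE)^{-1}\Vert=\Op(1/n)$ if $\delta<1$.

\begin{Lem}\label{l7}
Let Assumption \ref{a1} hold. Let $S=\bE\bE^\top/n$ or, if $0<\delta<1$, let $S$ be the projector onto the range of $\bE$. Let $B$ be a random matrix with $n$ columns, independent of $\bE$, with $\Vert B\Vert=\Op(1)$ and $\Vert B\Vert_F^2=\op(n)$. Then $BSB^\top=\delta BB^\top+\op(1)$.
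\end{Lem}
\begin{proof}
For a unit vector $x$, the variable $x^\top Sx$ is distributed as $\chi^2_{d-N}/n$ in the first case, and as $\chi^2_{d-N}/(\chi^2_{d-N}+\chi^2_{n-d+N})$ in the second. For each $t>0$ there is thus $c>0$ such that $\mathbb P(|x^\top Sx-\delta|>t)\leqslant e^{-cn}$ for large $n$. The unit sphere of an $m$-dimensional space has a $\frac14$-net of at most $9^m$ points, and the norm of a quadratic form is at most twice its largest absolute value on this net \cite{versh}. Hence the compression of $S-\delta I_n$ to any subspace of dimension $\op(n)$ independent of $\bE$ is $\op(1)$.

By the singular value decomposition, $B=B_1+B_2$ with $\Vert B_2\Vert\leqslant\epsilon$ and $B_1$ of rank at most $\Vert B\Vert_F^2/\epsilon^2$. So $\Vert B(S-\delta I_n)B^\top\Vert\leqslant\op(1)+2\epsilon\Vert B\Vert\,\Vert S-\delta I_n\Vert$, and $\epsilon$ is arbitrary.
\end{proof}

\begin{Lem}\label{l8}
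Let Assumptions \ref{a1} to \ref{a4} hold. Fix $\ell\geqslant1$ and $\epsilon>0$, and put $\nu_0=\infty$.
\begin{enumerate}
\item[(i)] If $\ell\leqslant N$ and $\delta(\rho_1-1)\leqslant\nu_\ell-\epsilon$ with probability tending to $1$, then \eqref{exp} holds.
\item[(ii)] Let $0\leqslant r\leqslant\min(\ell-1,N)$. If $\nu_{r+1}+\epsilon\leqslant\delta(\rho_\ell-1)$ and $\delta(\rho_1-1)\leqslant\nu_r-\epsilon$ with probability tending to $1$, then $\hb_\ell$ breaks down.
\end{enumerate}
\end{Lem}
\begin{proof}
Put $R_j=\beta_j^\top R$. By the law of large numbers, there are orthonormal vectors $e_1,\ldots,e_N\in\R^n$, depending only on the responses, with $e_j=(R_j(Y_i))_{i\leqslant n}/\sqrt{n\nu_j}+\op(1)$.

Given the responses, the vector $\xi=\bZ_j-(R_j(Y_i))_{i\leqslant n}$ has independent centered coordinates with variances $s^2(Y_i)$, where $\Ex s^2(Y)\leqslant1$. For every $M$,
\[
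\Ex\big(\Vert W\xi\Vert^2\,\big|\,Y_1,\ldots,Y_n\big)\leqslant M\Vert W\Vert_F^2+\Vert W\Vert^2\sum_is^2(Y_i)\mathbf 1_{\{s^2(Y_i)>M\}} .
\]
Hence $W\xi=\op(\sqrt n)$, and Lemma \ref{l5} gives
\begin{equation}\label{sig}
We_j=e_j+\op(1),\quad W^\top e_j=e_j+\op(1),\quad \frac{W\bZ_j}{\sqrt n}=\sqrt{\nu_j}\,e_j+\op(1).
\end{equation}

As is usual in high-dimensional principal component analysis \cite{jung09}, we work with $\Gamma=W\bX\bX^\top W^\top/n$, which has the same nonzero eigenvalues as $\widehat\Lambda_n$. Put $\Pi=I_n-\sum_je_je_j^\top$. By Lemma \ref{l7} and \eqref{sig},
\begin{align}
\Gamma&=\delta WW^\top+\sum_{j=1}^N\nu_je_je_j^\top+\op(1)\label{g1}\\
&=\delta\,\Pi WW^\top\Pi+\sum_{j=1}^N(\delta+\nu_j)e_je_j^\top+\op(1).\label{g2}
\end{align}
If $\hn_\ell>0$, then $\hb_\ell=\bX^\top W^\top u/\sqrt{n\hn_\ell}$ for a unit vector $u$ with $\Gamma u=\hn_\ell u$. In particular,
\begin{equation}\label{ov}
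\sqrt{\hn_\ell}\;\beta_j^\top\hb_\ell=\bZ_j^\top W^\top u/\sqrt n=\sqrt{\nu_j}\;e_j^\top u+\op(1).
\end{equation}

(i) The first matrix in \eqref{g2} vanishes on the $e_j$'s and has norm at most $\delta+\nu_\ell-\epsilon$. By the Weyl and Davis--Kahan inequalities, $\hn_\ell\to\delta+\nu_\ell$ and $u=e_\ell+\op(1)$. So \eqref{ov} gives the first half of \eqref{exp}.

The vector $\bE^\top e_\ell$ is standard Gaussian, and $n\hn_\ell/(n\nu_\ell+d)\to1$. It remains to prove that $w=\bE^\top W^\top u$ equals $\bE^\top e_\ell+\op(\sqrt d)$. If $\delta>0$, this follows from \eqref{sig} and $\Vert\bE\Vert=\Op(\sqrt d)$. If $\delta=0$, the equation $\hn_\ell u=\Gamma u$ gives
\[
\hn_\ell w=\sum_{j=1}^N\frac{\bZ_j^\top W^\top u}{\sqrt n}\ \bE^\top\frac{W^\top W\bZ_j}{\sqrt n}+\frac{\bE^\top W^\top W\bE}n\,w .
\]
The last matrix is $\op(1)$ by Lemma \ref{l7}. Also $W^\top W\bZ_j/\sqrt n=\sqrt{\nu_j}e_j+\Delta_j$, where $\Delta_j=\op(1)$ is independent of $\bE$, so $\bE^\top\Delta_j=\op(\sqrt d)$. By \eqref{ov}, the sum equals $\nu_\ell\bE^\top e_\ell+\op(\sqrt d)$, and the claim follows.

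(ii) By \eqref{g1}, $\hn_\ell\geqslant\delta\rho_\ell-\op(1)$. By \eqref{g2},
\[
\hn_\ell\leqslant\hn_{r+1}\leqslant\max(\delta+\nu_{r+1},\delta\rho_1)+\op(1)=\delta\rho_1+\op(1).
\]
With probability tending to $1$, $\hn_\ell$ is therefore at distance at least $\epsilon/2$ from $0$ and from every $\delta+\nu_j$. Since \eqref{g2} gives $(\hn_\ell-\delta-\nu_j)\,e_j^\top u=\op(1)$, we get $e_j^\top u\to0$ for all $j\leqslant N$. By \eqref{ov}, $\hb_\ell$ breaks down.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}
The upper bounds are Lemmas \ref{l2} and \ref{l3}. Since $a_*(x)\in[x-1,x]$, formula \eqref{astar} and Lemma \ref{l1} show that equality is attained in \eqref{maxineq}. Lemma \ref{l6}(i), applied with $b_n=0$ to the model of Section \ref{num}, provides $k$-NN averaging matrices whose squared norms tend to $\kappa$.\hfill$\Box$

\subsection{Proof of Theorem \ref{t2}}
By Lemma \ref{l3}, $\rho_1\leqslant\kappa$, so (i) follows from Lemma \ref{l8}(i). For (ii), let $r$ be the number of indices $j\in\{1,\ldots,N\}$ with $\nu_j>\delta(\kappa-1)$. Then $r<\ell$ and $\nu_{r+1}<\delta(\kappa-1)<\nu_r$. By Lemma \ref{l6}(i), both $\rho_1$ and $\rho_\ell$ tend to $\kappa$, so Lemma \ref{l8}(ii) applies.\hfill$\Box$

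\subsection{Proof of Theorem \ref{t3}}
By Lemma \ref{l3}, $\rho_1-1\leqslant2+2\sqrt2$, so (i) follows from Lemma \ref{l8}(i). For the other parts, use Lemma \ref{l8}(ii) with $r=0$. Lemma \ref{l6}(iii) gives (ii) with $c_K=1/\gamma_K$, and Lemma \ref{l6}(ii) gives (iii).\hfill$\Box$

\subsection{Proof of Theorem \ref{t4} and Remark \ref{slice}}\label{last}
Let $S$ be the projector onto the range of $\bE$, and put $Q=I_n-S$. The nonzero eigenvalues of the standardized matrix are those of
\[
\widetilde\Gamma=W\bX(\bX^\top\bX)^{-1}\bX^\top W^\top=WSW^\top+WQ\bZ(\bZ^\top Q\bZ)^{-1}\bZ^\top QW^\top .
\]
Apply Lemma \ref{l7} to the matrix obtained by stacking $W$ and $\bZ^\top/\sqrt n$. It gives $WSW^\top=\delta WW^\top+\op(1)$ and
\[
\frac{WQ\bZ}{\sqrt n}=(1-\delta)\frac{W\bZ}{\sqrt n}+\op(1),\qquad\frac{\bZ^\top Q\bZ}n=(1-\delta)I_N+\op(1).
\]
So $\widetilde\Gamma/(1-\delta)$ satisfies \eqref{g1} and \eqref{g2} with $\delta'$ in place of $\delta$. Consider the two cases of Lemma \ref{l8}, written with $\delta'$. In both, the $\ell$th eigenvalue of $\widetilde\Gamma$ stays away from $0$. Its unit eigenvector $u$ satisfies $u=e_\ell+\op(1)$ in the first case, and $e_j^\top u\to0$ for all $j$ in the second.

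The vector $\widetilde\beta_\ell$ is proportional to $b=\sqrt n(\bX^\top\bX)^{-1}\bX^\top W^\top u$. Write $b=(p,q)$ with $p\in\R^N$, and put $\bE^+=(\bE^\top\bE)^{-1}\bE^\top$. The formulas for partitioned least squares give
\begin{gather*}
p=\sqrt n(\bZ^\top Q\bZ)^{-1}\bZ^\top QW^\top u=\big(\sqrt{\nu_j}\,e_j^\top u\big)_{j\leqslant N}+\op(1),\\
q=\sqrt n\,\bE^+\big(W^\top u-\bZ p/\sqrt n\big).
\end{gather*}
Since $\Vert\bX b\Vert^2/n=u^\top\widetilde\Gamma u$ and $\Vert\bX\Vert^2/n=\Op(1)$, we have $1/\Vert b\Vert=\Op(1)$. In the second case $p\to0$, so $\widetilde\beta_\ell$ breaks down.

In the first case, $Pb=\sqrt{\nu_\ell}\,\beta_\ell+\op(1)$ and $q=\sqrt n\,\bE^+z+\op(1)$, where $z=e_\ell-\sqrt{\nu_\ell/n}\,\bZ_\ell$. This vector is independent of $\bE$, and $\Vert z\Vert^2\to1-\nu_\ell$. By rotation invariance, we may replace its direction by that of an independent vector $g\sim\mathcal N(0,I_n)$. The variable $\Vert\bE^+g\Vert^2$ has Hotelling's distribution $\chi^2_{d-N}/\chi^2_{n-d+N+1}$, so it tends to $\delta'$. Hence $\Vert q\Vert^2\to(1-\nu_\ell)\delta'$, which gives the stated limit. The proofs of Theorems \ref{t2} and \ref{t3} now apply with $\delta'$.

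Finally, this argument and the proof of Lemma \ref{l8} use only three properties of $W$: it is a function of the responses, its norm is bounded, and it satisfies the conclusions of Lemma \ref{l5}. The slicing matrix is an orthogonal projector of rank at most $n/k$. If $\phi$ has total variation $V$ and $v=(\phi(Y_i))_{i\leqslant n}$, then $\Vert Wv-v\Vert^2\leqslant2kV^2$. The conclusions of Lemma \ref{l5} follow by density. Since $\rho_1=1$, the condition of Lemma \ref{l8}(i) holds for every $\delta$, and Remark \ref{slice} is proved.\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{aver20}
Y. Averyanov and A. Celisse, Minimum discrepancy principle strategy for choosing $k$ in $k$-NN regression, ArXiv:2008.08718 (2020).

\bibitem{azad19}
M. Azadkia, Optimal choice of $k$ for $k$-nearest neighbor regression, ArXiv:1909.05495 (2019).

\bibitem{bbp05}
J. Baik, G. Ben Arous, and S. P\'ech\'e, Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices, Ann. Probab. \textbf{33}(2005), 1643--1697.

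\bibitem{bnn25}
L. Bengono Mintogo, E.D.D. Nkou, and G.M. Nkiet, Nonparametric estimation of sliced inverse regression by the $k$-nearest neighbors kernel method, ArXiv preprint (May 2025).

\bibitem{gms97}
L. Grafakos and S. Montgomery-Smith, Best constants for uncentred maximal functions, Bull. London Math. Soc. \textbf{29}(1997), 60--64.

\bibitem{jung09}
S. Jung and J.S. Marron, PCA consistency in high dimension, low sample size context, Ann. Statist. \textbf{37}(2009), 4104--4130.

\bibitem{kmp26}
F. Krzakala, P. Mergny, and V. Piccolo, Spectral phase transitions in Gaussian multi-index models, ArXiv:2608.12183 (2026).

\bibitem{krz13}
F. Krzakala, C. Moore, E. Mossel, J. Neeman, A. Sly, L. Zdeborov\'a, and P. Zhang, Spectral redemption in clustering sparse networks, Proc. Natl. Acad. Sci. USA \textbf{110}(2013), 20935--20940.

\bibitem{li91}
K.C. Li, Sliced inverse regression for dimension reduction, J. Amer. Statist. Assoc. \textbf{86}(1991), 316--342.

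\bibitem{lin21}
Q. Lin, X. Li, D. Huang, and J.S. Liu, On the optimality of sliced inverse regression in high dimensions, Ann. Statist. \textbf{49}(2021), 1--20.

\bibitem{lin18}
Q. Lin, Z. Zhao, and J.S. Liu, On consistency and sparsity for sliced inverse regression in high dimensions, Ann. Statist. \textbf{46}(2018), 580--610.

\bibitem{luli20}
Y.M. Lu and G. Li, Phase transitions of spectral initialization for high-dimensional non-convex estimation, Inf. Inference \textbf{9}(2020), 507--541.

\bibitem{paul07}
D. Paul, Asymptotics of sample eigenstructure for a large dimensional spiked covariance model, Statist. Sinica \textbf{17}(2007), 1617--1642.

\bibitem{rado10}
M. Radovanovi\'c, A. Nanopoulos, and M. Ivanovi\'c, Hubs in space: popular nearest neighbors in high-dimensional data, J. Mach. Learn. Res. \textbf{11}(2010), 2487--2531.

\bibitem{simon76}
B. Simon, The bound state of weakly coupled Schr\"odinger operators in one and two dimensions, Ann. Physics \textbf{97}(1976), 279--288.

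\bibitem{stone77}
C.J. Stone, Consistent nonparametric regression, Ann. Statist. \textbf{5}(1977), 595--645.

\bibitem{versh}
R. Vershynin, Introduction to the non-asymptotic analysis of random matrices, ArXiv:1011.3027 (2010).

\bibitem{zhu96}
L.-X. Zhu and K.-T. Fang, Asymptotics for kernel estimate of sliced inverse regression, Ann. Statist. \textbf{24}(1996), 1053--1068.

\bibitem{zhu06}
L. Zhu, B. Miao, and H. Peng, On sliced inverse regression with high-dimensional covariates, J. Amer. Statist. Assoc. \textbf{101}(2006), 630--643.

\end{thebibliography}
\end{document}
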